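\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Bf}{\boldsymbol B}
\newcommand{\Cf}{\boldsymbol C}
\newcommand{\Kf}{\mathbf K}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Ec}{\mathcal E}
\newcommand{\wh}{\widehat}
\newcommand{\ve}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\title[Stabilizability with memory around trajectories]{Output feedback stabilizability of a generalized Burgers-Huxley equation with memory around arbitrary bounded trajectories}
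\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the generalized Burgers-Huxley equation with viscosity $\eta$ and a Laplace transformable memory kernel $k$ in a bounded domain of $\R^d$, $d\le3$, with exponent $\delta\le2$ if $d=3$. Let $\nu_*$ be the supremum of the numbers $\nu$ for which $1/(\eta+\wh k)$ is bounded and holomorphic in $\Re s>-\nu$. We prove that every trajectory bounded in $L^\infty\cap W^{1,3}$, however large, is locally stabilizable with every rate $0\le\nu<\nu_*$. The linear dynamic controller uses finitely many actuators in one arbitrary open set and finitely many sensors in another. The result is robust under small disturbances. If the control region is not dense, no control gives such robust decay with a rate above $\nu_*$. Null controllability, on which the memoryless theory rests, fails for these equations. We replace it by an observability estimate on half-lines, obtained from a time-independent Carleman weight and a continuation in the decay rate. The same method shows that the sensors determine the long-time behavior of bounded solutions when $\nu_*>0$. For reaction terms with bounded first and second derivatives, it gives steering to trajectories from arbitrary initial data.
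\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Burgers-Huxley equation with memory; Stabilization to trajectories; Output feedback; Localized control; Carleman estimate.\\
\noindent\textbf{MSC Classification (2020).} 93D15 $\cdot$ 93C20 $\cdot$ 93B07 $\cdot$ 35R09

\section{Introduction}
The \emph{generalized Burgers-Huxley equation (GBHE)} combines diffusion, nonlinear convection and a bistable reaction. When the flux depends on the past, a memory term appears in the diffusion and changes the control properties of the model. The starting point of this article is the work of Akram, Bag and Mohan \cite{ABM} on its stabilization.

\subsection{Model problem}
Let $\Omega\subset\R^d$, $d\in\{1,2,3\}$, be a bounded connected open set with $C^2$ boundary $\Gamma$. We consider
\begin{equation}\label{eq:GBHE}
\left\{
\begin{aligned}
&y_t-\eta\Delta y-\int_0^tk(t-s)\Delta y(s)\,ds+\Fc(y)=f+\Bf u\ \text{ in }\ \Omega\times(0,\infty),\\
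&y=0\ \text{ on }\ \Gamma\times(0,\infty),\qquad y(0)=y_0\ \text{ in }\ \Omega,
\end{aligned}\right.
\end{equation}
with
\[
\Fc(y)=\alpha y^\delta\nabla y\cdot\boldsymbol1+g_0(y),\qquad g_0(y)=\beta y(y^\delta-1)(y^\delta-\gamma),\qquad\boldsymbol1=(1,\dots,1)^\top.
\]
The following assumptions are in force throughout.
\begin{itemize}
\item $\eta>0$ and $\alpha,\beta,\gamma\in\R$. The exponent $\delta$ is a positive integer, and $\delta\le2$ if $d=3$.
\item The kernel $k$ is real, and $e^{-s_0t}k\in L^1(0,\infty)$ for some $s_0\in\R$. It may be singular and may change sign. Its Laplace transform is denoted by $\wh k$.
\item The control region $\Oc$ and the observation region $\Oc'$ are arbitrary non-empty open subsets of $\Omega$. We fix open cubes $\omega\Subset\Oc$ and $\omega'\Subset\Oc'$, and divide each into $N=n^d$ congruent cubes $\omega_j$ and $\omega'_j$. The actuators and sensors are
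\[
\Bf u=\sum_{j=1}^Nu_j\chi_{\omega_j},\qquad\Cf w=\Big(\int_{\omega'_j}w\,dx\Big)_{1\le j\le N}.
\]
\end{itemize}
The model of \cite{ABM} corresponds to $k(t)=\kappa e^{-\lambda t}$ with $\kappa,\lambda>0$.

Given a reference trajectory $\wh y$, we ask whether a control computed from past values of $\Cf(y-\wh y)$ can make $y-\wh y$ decay, and at what rate. Time-dependent references are natural here even if the final goal is an equilibrium. The memory in \eqref{eq:GBHE} is empty at $t=0$, so a non-zero solution of the stationary problem is in general not a solution of \eqref{eq:GBHE}.

\subsection{Literature survey}
For the exponential kernel, Akram and Mitra \cite{AM} stabilized the Burgers equation with memory around zero. For the GBHE, \cite{ABM} obtains every rate below
\[
\nu_0=\lambda+\frac\kappa\eta
\]
around zero, and every rate below $\lambda$ around steady states that are small in $H^2(\Omega)$. Related results concern the Navier-Stokes equations \cite{ABM2}, boundary control \cite{BAM}, and a one-dimensional equation with constant advection \cite{SN}. These works use the spectrum of an autonomous operator, and so do not apply to time-dependent references.

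Without memory, stabilization to trajectories by finitely many actuators in a prescribed open set goes back to Barbu, Rodrigues and Shirikyan \cite{BRS}. See Phan and Rodrigues \cite{PR} for semilinear parabolic equations. The proofs start from null controllability of the linearized equation \cite{FI}. That property fails in the presence of memory \cite{GI,HP}, although it can be recovered with moving controls \cite{CZZ}. For FitzHugh-Nagumo systems, Breiten, Kunisch and Rodrigues \cite{BKR} obtain stabilization to trajectories under an additional sufficient condition on the coefficients.

The closest work is that of Khan, Mahajan and Rodrigues \cite{KMR}. They construct explicit output feedbacks for linear equations with memory and time-dependent coefficients. Their actuators and sensors lie on a sufficiently fine mesh spread over the whole of $\Omega$. They prove the rate $\lambda$ for exponential kernels. For weakly singular kernels they prove Lyapunov stabilizability and study the decay numerically. To our knowledge, stabilization of an equation with memory around a general trajectory from a prescribed region was open, even for the linearized equation with an exponential kernel.

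\subsection{Methodology, contributions and novelty}
For large $\Re s$, set $r(s)=1/(\eta+\wh k(s))$, and define
\[
\nu_*=\sup\{\nu\in\R:\ r\text{ has a bounded holomorphic extension to }\Re s>-\nu\}.
\]
For the exponential kernel, $\nu_*=\nu_0$. We call a trajectory $\wh y$ \emph{bounded by} $A\ge1$ if
\begin{equation}\label{eq:bounded}
\|\wh y(t)\|_{L^\infty(\Omega)}+\|\nabla\wh y(t)\|_{L^3(\Omega)}\le A\quad\text{for a.e. }t>0.
\end{equation}
Our results are the following.
\begin{itemize}
\item Every bounded trajectory is locally stabilizable by output feedback with every rate $0\le\nu<\nu_*$, robustly under small forces and measurement errors (Theorem \ref{th:main}). The number of devices, the radius of attraction and the constants depend on the trajectory only through $A$.
\item If $\Omega\setminus\overline\Oc\ne\emptyset$, robust stabilization with a non-negative rate $\nu>\nu_*$ is impossible around every bounded trajectory. This holds even for infinite-dimensional controls that know the disturbance in advance (Theorem \ref{th:sharp}).
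\item Two results need no smallness. Finitely many sensors control the difference of any two bounded solutions (Theorem \ref{th:det}). If $\Fc$ is replaced by a reaction term with bounded first and second derivatives, every initial state can be steered asymptotically to every trajectory (Theorem \ref{th:global}). Both hold for $0\le\nu<\nu_*$.
\item For the exponential kernel, every steady state is stabilizable with every rate below $\nu_0$, provided that the initial state and history are close to it. It can also be reached from rest if the force is switched on slowly (Section \ref{sec:steady}).
\end{itemize}
The controller is linear and causal in the measurements. It has memory, and its design uses the whole reference trajectory. We prove that it exists and do not discuss its computation.

The main new ingredient is the observability estimate of Theorem \ref{th:half}. The Carleman weights of \cite{FI} degenerate at both ends of a finite time interval, which prevents the absorption of memory terms. We work instead on the whole time axis with weights $e^{\tau\phi(x)+\sigma t}$. The inverse of $\eta+k*$ commutes with $e^{\tau\phi(x)}$ and is bounded for the weight $e^{\sigma t}$ when $\sigma<\nu_*$. Hence lower order terms of any size can be absorbed.

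A whole-line estimate for a single $\sigma$ does not imply stabilizability, since an uncontrolled system with an exponential dichotomy satisfies one. Our estimate, however, is uniform in $\sigma\le\nu$. This lets us carry a half-line estimate, which is elementary for very negative $\sigma$, up to $\sigma=\nu$ in finitely many steps.

Several ideas are borrowed. The spatial weight is that of Fursikov and Imanuvilov \cite{FI}, and small changes of an exponential weight are used as by Combes and Thomas \cite{CT}. To pass from half-line estimates to causal operators we use interpolation in nest algebras \cite{Arv,KMT}. The controller has the internal model form of Youla, Jabr and Bongiorno \cite{YJB} and Zames \cite{Zam}.

\subsection{Preliminaries and notations}
The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|w\|_{H^1_0}=\|\nabla w\|$. A \emph{strong solution} belongs to $L^2(0,T;H^2\cap H^1_0)\cap H^1(0,T;L^2)$ for every $T>0$. Forces, controls and measurement errors are square integrable on every $(0,T)$. A \emph{trajectory} $\wh y$ is a strong solution of \eqref{eq:GBHE} with $u=0$ and some force $\wh f$.

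For a Lipschitz function $\Theta:\R\to\R$ and $T\in\R\cup\{\infty\}$, put
\[
\|f\|_{\Theta,T}^2=\int_{-\infty}^Te^{2\Theta(t)}\|f(t)\|^2\,dt,\qquad\tn w_{\Theta,T}^2=\|w_t\|_{\Theta,T}^2+\|\Delta w\|_{\Theta,T}^2 .
\]
We write $\sigma$ in place of $\Theta$ when $\Theta(t)=\sigma t$, and omit $T$ when $T=\infty$. The first notation is also used for functions with values in any Hilbert space $\mathcal H$, and it defines the space $L^2_\sigma(\mathcal H)$. Let
\[
Y_\sigma=L^2_\sigma(L^2(\Omega)),\qquad U_\sigma=L^2_\sigma(\R^N),\qquad X_\sigma=\{w\in L^2_\sigma(H^2\cap H^1_0):w_t\in Y_\sigma\}.
\]
The subspace $X_c$ of functions with compact support in time is dense in every $X_\sigma$. Functions on $(0,\infty)$ are extended by zero. For a function with the regularity of a strong solution, we set
\[
[w]_T^2=\sup_{0\le t\le T}e^{2\nu t}\|\nabla w(t)\|^2+\int_0^Te^{2\nu t}\big(\|w_t\|^2+\|\Delta w\|^2\big)dt .
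\]

A linear operator $Z$ is \emph{causal} if $Zf=0$ on $(-\infty,T)$ whenever $f=0$ on $(-\infty,T)$. By cutting off at large times, bounded causal operators extend to functions that vanish for $t<0$ and have the required regularity only locally in time. Identities between such operators extend as well. A \emph{controller} is a causal linear operator on $L^2_{\rm loc}([0,\infty);\R^N)$ that is bounded on every $L^2(0,T;\R^N)$.

We use the following form of the Paley-Wiener theorem. A bounded holomorphic function on $\Re s>-\nu$, acting as a multiplier of the Laplace transform, defines a causal operator on $L^2_\sigma(\mathcal H)$ for each $\sigma\le\nu$. Its norm is the supremum of the modulus of the function over $\Re s>-\sigma$. These operators agree on the intersections of their domains.

\subsection{Organization}
Section \ref{sec:op} treats the principal operator, and Section \ref{sec:obs} proves the observability estimate. Section \ref{sec:stab} contains the stabilization theorem, its converse and the two global results. Section \ref{sec:steady} returns to steady states. The Carleman estimate is proved in Appendix \ref{app}.

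\section{Principal operator}\label{sec:op}
We call $\nu\ge0$ \emph{admissible} if $r$ extends to a continuous function on $\Re s\ge-\nu$ that is holomorphic in the interior and tends to $1/\eta$ as $|s|\to\infty$ in this half-plane.

\begin{Lemma}\label{lem:adm}
Every $\nu$ with $0\le\nu<\nu_*$ is admissible.
\end{Lemma}

\begin{proof}
By the Riemann-Lebesgue lemma, $r(s)\to1/\eta$ as $|s|\to\infty$ in some right half-plane. Let $\nu<\nu'<\nu_*$, and let $\mu_j$ be real with $|\mu_j|\to\infty$. The functions $r(\cdot+i\mu_j)$ are uniformly bounded on $\Re s>-\nu'$ and converge to $1/\eta$ on a right half-plane. By Vitali's theorem, they converge locally uniformly on $\Re s>-\nu'$. This gives the limit in the remaining strip.
\end{proof}

\begin{Remark}\label{rem:kernels}
For $k=\kappa e^{-\lambda t}$ we have $r(s)=(s+\lambda)/(\eta(s+\nu_0))$, so $\nu_*=\nu_0$. For the weakly singular kernel $k=\kappa t^{a-1}e^{-\lambda t}$, with $\kappa>0$, $0<a<1$ and $\lambda\ge0$, we have
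\[
r(s)=\frac{(s+\lambda)^a}{\eta(s+\lambda)^a+\kappa'}\quad\text{for some }\kappa'>0.
\]
Here $\nu_*=\lambda$, and the endpoint $\nu=\lambda$ is admissible too. In particular, $\nu=0$ is admissible for $\kappa t^{a-1}$.
\end{Remark}

From now on, except in Section \ref{sec:sharp}, $\nu$ is a fixed admissible number. Let $R$ be the causal operator with symbol $r$. It is bounded on $L^2_\sigma(\mathcal H)$ uniformly in $\sigma\le\nu$. It commutes with $\partial_t$ and with time-independent operators in $x$. On locally square integrable functions vanishing for $t<0$, it is the inverse of $\eta+k*$.

\begin{Lemma}\label{lem:D}
Let $m(s)=sr(s)$. For every $\ve>0$ there is $c_\ve>0$ such that
\begin{equation}\label{eq:sector}
\Re m(s)\ge-\ve|\Im m(s)|-c_\ve\quad\text{for }\Re s\ge-\nu.
\end{equation}
Moreover, there is $\Lambda>0$ such that
\[
D=R\partial_t+\Lambda-\Delta:X_\sigma\to Y_\sigma
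\]
has a causal inverse, bounded uniformly in $\sigma\le\nu$. This inverse extends to a bounded map from $L^2_\nu(H^{-1})$ to $L^2_\nu(H^1_0)$.
\end{Lemma}

\begin{proof}
As $|s|\to\infty$ in the half-plane, $|\arg s|\le\pi/2+o(1)$ and $\arg r(s)=o(1)$. Since $m$ is continuous, \eqref{eq:sector} follows. Take $\Lambda=c_1+1$. Then $|\arg(m+c_1)|\le3\pi/4$ wherever $m+c_1\ne0$, and $1+|s|\le C(1+|m+c_1|)$. Hence
\[
|m(s)+\Lambda+\mu|\ge c(1+|s|+\mu)\quad\text{for all }\mu\ge0,\ \Re s\ge-\nu.
\]
Expansion in the Dirichlet eigenfunctions of $-\Delta$ proves the assertions on $D$.
\end{proof}

The next lemma describes how $R$ reacts to changes of the time weight. We write $[R,\zeta]f=R(\zeta f)-\zeta Rf$.

\begin{Lemma}\label{lem:weights}
Let $\Theta$ be Lipschitz with $\Theta'\le\nu$, and let $f$ be square integrable with compact support in time.
\begin{itemize}
\item[(a)] If $Z$ is causal and bounded on $L^2_\nu(\mathcal H)$, then $\|Zf\|_{\Theta,T}\le\|Z\|\,\|f\|_{\Theta,T}$ for all $T\le\infty$.
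\item[(b)] There is a function $\varpi$, depending only on $r$ and $\nu$, with $\varpi(\ve)\to0$ as $\ve\to0$, such that
\begin{align*}
\|[R,\zeta]f\|_\Theta&\le\varpi(\ve)\|f\|_\Theta&&\text{if }0\le\zeta\le1\text{ and }|\zeta'|\le\ve,\\
\|[R,e^{\Theta-\sigma t}]f\|_\sigma&\le\varpi(\ve)\|f\|_\Theta&&\text{if }\sigma-\ve\le\Theta'\le\sigma\le\nu.
\end{align*}
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Causality gives $\|Zf\|_{\nu,T'}^2\le\|Z\|^2\|f\|^2_{\nu,T'}$ for every $T'\le\infty$. The function $e^{2\Theta-2\nu t}\chi_{\{t<T\}}$ is non-increasing, so its superlevel sets are of the form $(-\infty,T')$. Integration over the levels proves (a).

(b) Fix $\ve'>0$. The map $s\mapsto(s+\nu-1)/(s+\nu+1)$ transforms $r$ into an element of the disc algebra. Hence $r$ is uniformly within $\ve'$ of a polynomial in $1/(s+\nu+1)$. Thus
\[
R=cI+k_1*{}+Z,\qquad e^{\nu t}k_1\in L^1(0,\infty),
\]
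where $Z$ is causal and has norm at most $\ve'$ on $L^2_\nu$. By (a), $Z$ contributes at most $2\ve'\|f\|_\Theta$ to either commutator. The contribution of $k_1*$, viewed as an operator acting on $e^\Theta f$ in unweighted $L^2$, has in both cases a kernel bounded by
\[
e^{\nu(t-s)}|k_1(t-s)|\min\{1,\ve(t-s)\},\qquad t>s.
\]
By Young's inequality, both commutators have norm at most
\[
2\ve'+\int_0^\infty e^{\nu t}|k_1(t)|\min\{1,\ve t\}\,dt .
\]
Let $\ve\to0$ and then $\ve'\to0$.
\end{proof}

For $M\ge1$, let $\Vc_M$ be the class of operators
\[
Vw=b\cdot\nabla w+cw\qquad\text{or}\qquad Vw=\dv(bw)+cw,
\]
where $b$ and $c$ are real and measurable on $\Omega\times\R$ and satisfy, for a.e. $t$,
\[
\|b(t)\|_{L^\infty}+\|\dv b(t)\|_{L^3}\le M,\qquad\|c(t)\|_{L^\infty}\le M^2.
\]
This class is invariant under spatial adjoints and under time reversal. Since $H^1_0\subset L^6$, we have $\|Vw\|\le CM^2\|\nabla w\|$. By duality, $V(t)$ is also uniformly bounded from $L^2$ to $H^{-1}$.

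Applying $R$ to $w_t-\eta\Delta w-k*\Delta w+Vw$ leads to the operator
\[
P=R(\partial_t+V)-\Delta.
\]
It is causal and bounded from $X_\sigma$ to $Y_\sigma$ for all $\sigma\le\nu$, even when $k*$ is unbounded on $Y_\sigma$.

\begin{Proposition}\label{pps:base}
There is $\sigma_0=\sigma_0(M)<0$ such that, for $\sigma\le\sigma_0$ and $V\in\Vc_M$, the operator $P:X_\sigma\to Y_\sigma$ has a causal inverse, and
\begin{equation}\label{eq:base}
\tn w_{\sigma,T}+|\sigma|^{1/2}\|\nabla w\|_{\sigma,T}\le C\|Pw\|_{\sigma,T}\qquad(w\in X_\sigma,\ T\le\infty).
\end{equation}
The constant $C$ is independent of $\sigma$, $T$ and $V$.
\end{Proposition}

\begin{proof}
For $\sigma<0$, the heat operator $P_0=\eta^{-1}\partial_t-\Delta:X_\sigma\to Y_\sigma$ has a causal inverse. Expanding the square and integrating the cross term by parts, we get
\[
\|P_0w\|_{\sigma,T}^2\ge\eta^{-2}\|w_t\|_{\sigma,T}^2+\|\Delta w\|_{\sigma,T}^2+2\eta^{-1}|\sigma|\,\|\nabla w\|_{\sigma,T}^2.
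\]
Therefore
\[
\|(P-P_0)w\|_{\sigma,T}\le C\Big(\sup_{\Re s\ge-\sigma}|r(s)-\eta^{-1}|+M^2|\sigma|^{-1/2}\Big)\|P_0w\|_{\sigma,T}.
\]
The factor on the right is at most $1/2$ for sufficiently negative $\sigma$. This gives \eqref{eq:base}, and a Neumann series gives the causal inverse.
\end{proof}

\section{Observability on half-lines}\label{sec:obs}
We need an elliptic Carleman estimate that is uniform in a complex spectral parameter.

\begin{Proposition}\label{pps:Carleman}
There are $\phi\in C^2(\overline\Omega)$ and positive constants $\ve_0,\tau_0,C$, depending only on $\Omega$ and $\omega'$, such that
\[
\tau^3\|e^{\tau\phi}w\|^2+\tau\|e^{\tau\phi}\nabla w\|^2\le C\|e^{\tau\phi}(\mu-\Delta)w\|^2+C\tau^3\|e^{\tau\phi}\chi_{\omega'}w\|^2
\]
for all $\tau\ge\tau_0$, all complex-valued $w\in H^2\cap H^1_0$, and all $\mu\in\mathbb C$ with $\Re\mu\ge-\ve_0(|\Im\mu|+\tau^2)$.
\end{Proposition}

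The proof is given in Appendix \ref{app}. We first deduce an estimate on the whole time axis.

\begin{Proposition}\label{pps:line}
There is $C_0>0$, independent of $M$, with the following property. If $n\ge C_0M^2$, then
\begin{equation}\label{eq:line}
\tn w_\sigma\le C_1\big(\|Pw\|_\sigma+\|\Cf w\|_\sigma\big)
\end{equation}
for all $\sigma\le\nu$, $V\in\Vc_M$ and $w\in X_\sigma$, where $C_1$ is independent of $\sigma$ and $V$.
\end{Proposition}

\begin{proof}
In this proof, $C$ is independent of $M,n,\tau,\sigma$ and $V$. Set
\[
I=\tau^3\|e^{\tau\phi}w\|_\sigma^2+\tau\|e^{\tau\phi}\nabla w\|_\sigma^2.
\]
Let $\tau\ge\tau_0$ and $\ve_0\tau^2\ge c_{\ve_0}$. By \eqref{eq:sector}, Proposition \ref{pps:Carleman} applies with $\mu=m(s)$ to the Laplace transform of $w$ on the line $\Re s=-\sigma$. Plancherel's theorem gives
\[
I\le C\|e^{\tau\phi}Pw\|_\sigma^2+C\|e^{\tau\phi}RVw\|_\sigma^2+C\tau^3\|e^{\tau\phi}\chi_{\omega'}w\|_\sigma^2.
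\]
The operator $R$ commutes with $e^{\tau\phi}$. Using $\|e^{\tau\phi}w\|_{L^6}\le C\|\nabla(e^{\tau\phi}w)\|$ for the term containing $\dv b$, we obtain
\[
\|e^{\tau\phi}RVw\|_\sigma^2\le C\|e^{\tau\phi}Vw\|_\sigma^2\le C\big(M^2\tau^{-1}+M^4\tau^{-3}\big)I.
\]
This term is absorbed if $\tau$ is a sufficiently large fixed multiple of $M^2$.

If $n\ge\tau$, the oscillation of $\tau\phi$ on each $\omega'_j$ is at most $C$. The Poincar\'e-Wirtinger inequality on these cubes then gives
\[
\tau^3\|e^{\tau\phi}\chi_{\omega'}w\|_\sigma^2\le C\tau^2n^{-2}I+C_{\tau,n}\|\Cf w\|_\sigma^2 .
\]
The first term is absorbed if $n/\tau$ is large enough. Dropping the spatial weight, we bound $\|\nabla w\|_\sigma$ by a multiple of the right-hand side of \eqref{eq:line}. Finally $Dw=Pw+\Lambda w-RVw$, and Lemma \ref{lem:D} gives \eqref{eq:line}.
\end{proof}

We enlarge $C_0$ so that the proposition also holds with $\omega$ in place of $\omega'$. From now on $n\ge C_0M^2$. Constants may depend on $M$ and $n$, but never on $V\in\Vc_M$ or on $T$.

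\begin{Theorem}\label{th:half}
There is $C>0$ such that, for all $V\in\Vc_M$, $w\in X_\nu$ and $T\in\R$,
\begin{equation}\label{eq:half}
\tn w_{\nu,T}\le C\big(\|Pw\|_{\nu,T}+\|\Cf w\|_{\nu,T}\big).
\end{equation}
\end{Theorem}

\begin{proof}
By density we may assume $w\in X_c$. Put $h=w_t+Vw$. For a locally Lipschitz function $\zeta$ of $t$,
\begin{equation}\label{eq:comm}
P(\zeta w)-\zeta Pw=[R,\zeta]h+R(\zeta'w).
\end{equation}

\noindent\textbf{Step 1.} (Weights with nearly constant slope.) Let $\sigma-\ve\le\Theta'\le\sigma\le\nu$ and $\vartheta=e^{\Theta-\sigma t}$, so that $|\vartheta'|\le\ve\vartheta$. By \eqref{eq:comm} and Lemma \ref{lem:weights}(b),
\[
\tn w_\Theta\le\tn{\vartheta w}_\sigma+\ve\|w\|_\Theta,\qquad\|P(\vartheta w)\|_\sigma\le\|Pw\|_\Theta+C(\varpi(\ve)+\ve)\tn w_\Theta .
\]
Apply \eqref{eq:line} to $\vartheta w$. We can fix $\ve>0$, \emph{independently of $\sigma$}, so that for all such $\Theta$,
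\begin{equation}\label{eq:bent}
\tn w_\Theta\le2C_1\big(\|Pw\|_\Theta+\|\Cf w\|_\Theta\big)\qquad(w\in X_c).
\end{equation}

\noindent\textbf{Step 2.} (Raising the rate by $\ve$.) Let $(E_\sigma)$ be the assertion that \eqref{eq:half} holds on $X_c$ with $\sigma$ in place of $\nu$, with a constant independent of $T$ and $V$. Let $\sigma\le\nu$, and assume $(E_{\sigma-\ve})$ with constant $C'$. We prove $(E_\sigma)$.

Given $T\in\R$ and $L>0$, put
\[
\Theta(t)=\sigma t-\ve(t-T+L)_+ .
\]
Let $\zeta$ equal $1$ for $t\le T-L$, equal $0$ for $t\ge T$, and be affine in between. Write $q=P(\zeta w)-\zeta Pw$. By causality, $[R,\zeta]h$ is unchanged if $h$ is replaced by $h\chi_{\{t<T\}}$. Hence \eqref{eq:comm} and Lemma \ref{lem:weights} give
\begin{equation}\label{eq:q}
\|q\|_\Theta\le C\big(\varpi(1/L)+1/L\big)\tn w_{\Theta,T}.
\end{equation}
The function $\zeta w$ vanishes after $T$, so \eqref{eq:bent} yields
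\[
\tn{\zeta w}_\Theta\le2C_1\big(\|Pw\|_{\Theta,T}+\|\Cf w\|_{\Theta,T}+\|q\|_\Theta\big).
\]
The functions $(1-\zeta)w$ and $P((1-\zeta)w)=(1-\zeta)Pw-q$ vanish before $T-L$. After that time, $e^\Theta$ is a constant multiple of $e^{(\sigma-\ve)t}$. Thus $(E_{\sigma-\ve})$ yields
\[
\tn{(1-\zeta)w}_{\Theta,T}\le C'\big(\|Pw\|_{\Theta,T}+\|\Cf w\|_{\Theta,T}+\|q\|_\Theta\big).
\]
Add these two inequalities. By \eqref{eq:q}, the terms containing $q$ are absorbed for some large $L$, independent of $T$, $V$ and $w$. Since $e^{-\ve L}\le e^{\Theta-\sigma t}\le1$ on $(-\infty,T)$, we obtain $(E_\sigma)$.

\smallskip
\noindent\textbf{Step 3.} By Proposition \ref{pps:base}, $(E_{\nu-j\ve})$ holds for a large integer $j$. Applying Step 2 $j$ times gives $(E_\nu)$.
\end{proof}

\section{Stabilizability around a trajectory}\label{sec:stab}
\subsection{Stabilizability of the linear system}
The following lemma is a case of the interpolation theorem of Katsoulis, Moore and Trent \cite{KMT}; see also \cite{Arv}. We include a short proof.

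\begin{Lemma}\label{lem:factor}
Let $\mathcal K$ be a Hilbert space, and let $\mathcal A_i:\mathcal K\to L^2_\nu(\mathcal H_i)$, $i=1,2$, be bounded. Suppose that $\|\mathcal A_2w\|_{\nu,T}\le\|\mathcal A_1w\|_{\nu,T}$ for all $w$ and $T$. Then $\mathcal A_2=Z\mathcal A_1$ for some causal contraction $Z$.
\end{Lemma}

\begin{proof}
Take a partition $-\infty=T_0<\dots<T_l=\infty$, and let $f_j$ denote the restriction of $f$ to $(T_{j-1},T_j)$, with the weighted norm. Choose bounded non-negative operators $\Sigma_j$ on $\mathcal K$ with $\Sigma_0=0$ and
\[
\|\Sigma_jw\|^2=\|\mathcal A_1w\|_{\nu,T_j}^2-\|\mathcal A_2w\|_{\nu,T_j}^2.
\]
The map $(\Sigma_{j-1}w,(\mathcal A_1w)_j)\mapsto(\Sigma_jw,(\mathcal A_2w)_j)$ preserves norms. It is therefore well defined and extends to a contraction $\mathcal U_j$ on the whole product space.

Given $f$, set $x_0=0$ and define recursively $(x_j,(Zf)_j)=\mathcal U_j(x_{j-1},f_j)$. Summing the squared norms shows that $Z$ is a contraction. By induction, $Z\mathcal A_1=\mathcal A_2$, and $Zf$ vanishes before $T_j$ if $f$ does.

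Now take increasing finite partitions that exhaust the dyadic rationals. Any cluster point of the corresponding contractions in the weak operator topology has the required properties.
\end{proof}

\begin{Proposition}\label{pps:Bezout}
For every $V\in\Vc_M$ there are causal operators $G,S:Y_\nu\to X_\nu$, $J:U_\nu\to X_\nu$ and $Q:Y_\nu\to U_\nu$, bounded uniformly in $V$, such that
\begin{equation}\label{eq:Bezout}
GP+J\Cf=I\ \text{ on }X_\nu,\qquad PS-R\Bf Q=I\ \text{ on }Y_\nu.
\end{equation}
\end{Proposition}

\begin{proof}
\textbf{Step 1.} By Theorem \ref{th:half}, $\|Dw\|_{\nu,T}\le C\|(Pw,\Cf w)\|_{\nu,T}$. Lemma \ref{lem:factor} gives $D=Z_1P+Z_2\Cf$ with $Z_1,Z_2$ causal and bounded. Take $G=D^{-1}Z_1$ and $J=D^{-1}Z_2$.

\smallskip
\noindent\textbf{Step 2.} The pairing
\[
\langle F,\varphi\rangle=\int_\R(F(t),\varphi(-t))\,dt
\]
identifies $Y_\nu$ with its dual, and similarly for $U_\nu$. Denote transposition by $\dagger$. The functions supported in $[T,\infty)$ form the annihilator of those supported in $[-T,\infty)$. Hence transposition preserves causality. The operators $R$ and $D^{-1}$ are their own transposes. Moreover $V^\dagger(t)=V(-t)^*$ belongs to $\Vc_M$, and $\Bf^\dagger\varphi=(\int_{\omega_j}\varphi)_j$.

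Apply Step 1 to $P'=R(\partial_t+V^\dagger)-\Delta$, with the sensors $\Bf^\dagger$. We obtain $G'P'+J'\Bf^\dagger=I$ on $X_\nu$. Regard $G'$ and $J'$ as maps into $Y_\nu$. For $F\in Y_\nu$, put $p=G'^\dagger F$ and $u=-J'^\dagger F$. Then
\[
\langle p,P'\varphi\rangle=\langle F+\Bf u,\varphi\rangle\qquad(\varphi\in X_\nu).
\]
Since $P'=D-\Lambda+RV^\dagger$, taking $\varphi=D^{-1}\psi$ with $\psi\in Y_\nu$ gives
\[
p=D^{-1}\big(F+\Bf u+\Lambda p-VRp\big).
\]
The bracket belongs to $L^2_\nu(H^{-1})$, so $p\in L^2_\nu(H^1_0)$ by Lemma \ref{lem:D}. The bracket then belongs to $Y_\nu$, so $p\in X_\nu$ and $\tn p_\nu\le C\|F\|_\nu$.

The function $w=Rp$ satisfies $w_t+Vw-\Delta p=F+\Bf u$, and hence $Pw=R(F+\Bf u)$. Thus $S_0F=w$ and $Q_0F=u$ define bounded causal operators with
\[
PS_0=R+R\Bf Q_0.
\]

\noindent\textbf{Step 3.} The operator $E=-\Delta(\Lambda-\Delta)^{-1}$ is an isomorphism of $L^2(\Omega)$. Therefore $ED=RE\partial_t-\Delta$ has a bounded causal inverse. We have $P=ED+RW$, where $W=(I-E)\partial_t+V$ is bounded and causal from $X_\nu$ to $Y_\nu$. Put
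\[
S=(I-S_0W)(ED)^{-1},\qquad Q=-Q_0W(ED)^{-1}.
\]
Then $PS=(ED+RW-RW-R\Bf Q_0W)(ED)^{-1}=I+R\Bf Q$.
\end{proof}

\begin{Theorem}\label{th:linear}
Let $\nu$ be admissible and $n\ge C_0M^2$. There is $M_1\ge1$ such that every $V\in\Vc_M$ admits a controller $\Kf$ with the following property. For every $w_0\in H^1_0(\Omega)$, force $F$ and measurement error $\xi$, the system
\begin{equation}\label{eq:linloop}
\left\{
\begin{aligned}
&w_t-\eta\Delta w-k*\Delta w+Vw=F+\Bf u,\qquad u=\Kf(\Cf w+\xi),\\
&w|_\Gamma=0,\qquad w(0)=w_0,
\end{aligned}\right.
\end{equation}
has a unique strong solution, and for all $T\ge0$,
\[
[w]_T+\|u\|_{\nu,T}\le M_1\big(\|w_0\|_{H^1_0}+\|RF\|_{\nu,T}+\|\xi\|_{\nu,T}\big).
\]
\end{Theorem}

\begin{proof}
All functions in this proof vanish for $t<0$, and all causal operators are extended as in the preliminaries. In particular, $P$ is invertible by Proposition \ref{pps:base}.

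\smallskip
\noindent\textbf{Step 1.} (The controller.) Put $\Phi=QPJ$ and $\Pi=\Cf P^{-1}R\Bf$. By Lemma \ref{lem:weights}(a), $\Phi$ is bounded on $U_\sigma$ uniformly in $\sigma\le\nu$. By \eqref{eq:base}, the norm of $\Pi$ on $U_\sigma$ tends to zero as $\sigma\to-\infty$. A Neumann series in $U_\sigma$ therefore defines the controller
\[
\Kf=(I+\Phi\Pi)^{-1}\Phi .
\]
The relation $u=\Kf\psi$ is equivalent to $u=\Phi(\psi-\Pi u)$.

\smallskip
\noindent\textbf{Step 2.} (Removing the initial datum.) Let $w^0(t)=e^{-\nu t}e^{t\Delta}w_0$, so that $[w^0]_\infty\le C\|w_0\|_{H^1_0}$. For $t>0$, put
\begin{equation}\label{eq:lift}
v=w-w^0,\qquad g=RF-R(w^0_t+Vw^0)+\Delta w^0,\qquad\xi^0=\xi+\Cf w^0.
\end{equation}
Applying $R$, we see that \eqref{eq:linloop} is equivalent to
\[
Pv=g+R\Bf u,\qquad u=\Kf(\Cf v+\xi^0),\qquad v(0)=0.
\]

\noindent\textbf{Step 3.} (Solving the loop.) The first equation gives $\Cf v-\Pi u=\Cf P^{-1}g$. The second is then equivalent to $u=\Phi(\Cf P^{-1}g+\xi^0)$. This proves existence and uniqueness.

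By \eqref{eq:Bezout}, $PJ\Cf P^{-1}=I-PG$. Hence, with $z=(I-PG)g+PJ\xi^0$,
\[
u=Qz,\qquad v=Gg-J\xi^0+Sz.
\]
Indeed, applying $P$ to the last expression gives $PGg-PJ\xi^0+z+R\Bf Qz=g+R\Bf u$.

Every operator in the formulas for $z$, $u$ and $v$ is causal and bounded for the weight $e^{\nu t}$. Truncating $g$ and $\xi^0$ at $T$, we find
\[
\tn v_{\nu,T}+\|u\|_{\nu,T}\le C\big(\|g\|_{\nu,T}+\|\xi^0\|_{\nu,T}\big).
\]
Finally, integrating $\frac d{dt}(e^{2\nu t}\|\nabla v\|^2)$ from $0$ gives $[v]_T\le C\tn v_{\nu,T}$.
\end{proof}

\subsection{Stabilizability of the non-linear system}
Let $\wh y$ be a trajectory bounded by $A$. The linearization of $\Fc$ at $\wh y$ and the remainder are
\begin{equation}\label{eq:VN}
Vw=\dv(\alpha\wh y^{\,\delta}w\boldsymbol1)+g_0'(\wh y)w,\qquad\Nc(w)=\Fc(\wh y+w)-\Fc(\wh y)-Vw.
\end{equation}
Extending the coefficients by zero, we have $V\in\Vc_M$ with $M=CA^\delta$.

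\begin{Proposition}\label{pps:N}
There is $C=C(A)$ such that, for a.e. $t$ and all $w_1,w_2\in H^2\cap H^1_0$ with $\|\nabla w_i\|\le1$,
\[
\|\Nc(w_1)-\Nc(w_2)\|\le C\sum_{i=1}^2\Big(\|\nabla w_i\|\,\|\Delta(w_1-w_2)\|+\|\Delta w_i\|\,\|\nabla(w_1-w_2)\|\Big).
\]
\end{Proposition}

\begin{proof}
By the binomial formula, $\Nc(w)$ is a finite sum of terms of three types:
\begin{align*}
&qw^j\partial_{x_i}w,&&q\in L^\infty,\quad1\le j\le\delta;\\
&qw^j,&&q\in L^3,\quad2\le j\le\delta+1;\\
&qw^j,&&q\in L^\infty,\quad2\le j\le2\delta+1.
\end{align*}
The norms of the coefficients $q$ are bounded in terms of $A$. Each term is the diagonal of a multilinear map $\mathcal M$ of degree at least two. It suffices to prove
\begin{equation}\label{eq:multi}
\|\mathcal M(v_1,\dots,v_l)\|\le C\sum_i\|\Delta v_i\|\prod_{i'\ne i}\|\nabla v_{i'}\|,
\end{equation}
since the proposition then follows by telescoping.

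For the first type, place the undifferentiated factors in $L^{3j}$ and the derivative in $L^6$. The embedding $H^1_0\subset L^{3j}$ holds by the restriction on $\delta$.

For the second and third types, place each factor in $L^p$, with $p=6j$ and $p=2j$ respectively. The Gagliardo-Nirenberg inequality gives
\[
\|v\|_{L^p}\le C\|\nabla v\|^{1-\theta}\|\Delta v\|^\theta,
\]
with $\theta=0$ if $d\le2$ and $\theta=(\frac12-\frac3p)_+$ if $d=3$. When $d=3$, we have $j\le3$ for the second type and $j\le5$ for the third. Thus $j\theta\le1$ in all cases. Since $\|\nabla v\|\le C\|\Delta v\|$, \eqref{eq:multi} follows.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{th:main}
Let $0\le\nu<\nu_*$, or more generally let $\nu$ be admissible. There is $C_2>0$ such that, for every $A\ge1$ and $n\ge C_2A^{2\delta}$, there are $\rho,C>0$ with the following property.

For every trajectory $\wh y$ bounded by $A$, with force $\wh f$, there is a controller $\Kf$ such that, whenever $y_0\in H^1_0(\Omega)$, $f$ and $\xi$ satisfy
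\begin{equation}\label{eq:small}
\Ec(T):=\|y_0-\wh y(0)\|_{H^1_0}+\|R(f-\wh f)\|_{\nu,T}+\|\xi\|_{\nu,T}\le\rho e^{\nu T}\quad\text{for all }T\ge0,
\end{equation}
the system \eqref{eq:GBHE} with
\[
u=\Kf\big(\Cf(y-\wh y)+\xi\big)
\]
has a unique strong solution on $[0,\infty)$, and
\begin{equation}\label{eq:main}
[y-\wh y]_T+\|u\|_{\nu,T}\le C\,\Ec(T)\quad\text{for all }T\ge0.
\end{equation}
If $\Ec(\infty)<\infty$, then $e^{\nu t}\|y(t)-\wh y(t)\|_{H^1_0}\to0$ as $t\to\infty$. In particular, if $f=\wh f$, $\xi=0$ and $\|y_0-\wh y(0)\|_{H^1_0}\le\rho$, then
\[
\|y(t)-\wh y(t)\|_{H^1_0}\le Ce^{-\nu t}\|y_0-\wh y(0)\|_{H^1_0}\quad\text{for all }t\ge0.
\]
\end{Theorem}

\begin{proof}
Take $V$ from \eqref{eq:VN}, and $\Kf$ and $M_1$ from Theorem \ref{th:linear}. The difference $w=y-\wh y$ must solve \eqref{eq:linloop} with $w_0=y_0-\wh y(0)$ and $F=f-\wh f-\Nc(w)$.

We work in the Banach space defined by the norm
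\[
\|w\|_*=\sup_{T\ge0}e^{-\nu T}[w]_T .
\]
Note that $\|\nabla w(t)\|\le\|w\|_*$ for all $t$. By Proposition \ref{pps:N} and the boundedness and causality of $R$, there is $M_2=M_2(A)$ such that, on the unit ball,
\begin{align}
\|R\Nc(w)\|_{\nu,T}&\le M_2\|w\|_*[w]_T,\label{eq:N1}\\
\|R(\Nc(w_1)-\Nc(w_2))\|_{\nu,T}&\le M_2e^{\nu T}\big(\|w_1\|_*+\|w_2\|_*\big)\|w_1-w_2\|_*.\label{eq:N2}
\end{align}
Choose $\rho$ with $2M_1\rho\le1$ and $12M_1^2M_2\rho\le1$. For $\|\psi\|_*\le2M_1\rho$, let $\mathcal S\psi$ be the solution of \eqref{eq:linloop} with $F=f-\wh f-\Nc(\psi)$. Theorem \ref{th:linear}, \eqref{eq:N1} and \eqref{eq:N2} give
\[
\|\mathcal S\psi\|_*\le\tfrac43M_1\rho,\qquad\|\mathcal S\psi_1-\mathcal S\psi_2\|_*\le\tfrac13\|\psi_1-\psi_2\|_* .
\]
The Banach fixed point theorem provides a solution $w$. By \eqref{eq:N1},
\[
[w]_T+\|u\|_{\nu,T}\le M_1\Ec(T)+\tfrac16[w]_T,
\]
which proves \eqref{eq:main}.

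By causality, the same estimates hold on every finite interval. If $\widetilde w$ is another strong solution, the function $T\mapsto\sup_{T'\le T}e^{-\nu T'}[\widetilde w]_{T'}$ is continuous and is at most $\rho$ at $T=0$. It is at most $\frac43M_1\rho$ whenever it is at most $2M_1\rho$. Thus $\widetilde w$ lies in the ball, and $\widetilde w=w$.

If $\Ec(\infty)<\infty$, then $e^{2\nu t}\|\nabla w\|^2$ and its derivative are integrable on $(0,\infty)$. Hence this function tends to zero.
\end{proof}

\begin{Remark}
For $\nu>0$, condition \eqref{eq:small} allows disturbances that do not decay. It suffices that the initial error, and the $L^2$ norms of $f-\wh f$ and $\xi$ on every unit time interval, are small. For the kernel $\kappa t^{a-1}$ of Remark \ref{rem:kernels}, the theorem applies with $\nu=0$ and gives asymptotic stabilization.
\end{Remark}

\subsection{Optimality of the decay rate}\label{sec:sharp}
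Theorem \ref{th:main} implies that a small disturbance $F\in Y_\nu$ produces an error with $[y-\wh y]_\infty\le C\|F\|_\nu$. We show that this is impossible above $\nu_*$. Here $\nu$ is not assumed admissible.

\begin{Theorem}\label{th:sharp}
Let $\nu\ge0$ and $\Omega\setminus\overline\Oc\ne\emptyset$, and let $\wh y$ be a bounded trajectory with force $\wh f$. Suppose that there are $\rho,C>0$ with the following property. For every force $F$ with $\|F\|_\nu\le\rho$, there is $v\in L^2_{\rm loc}([0,\infty);L^2(\Omega))$ such that \eqref{eq:GBHE}, with right-hand side $\wh f+F+v\chi_\Oc$ and $y_0=\wh y(0)$, has a strong solution satisfying
\[
[y-\wh y]_\infty\le C\|F\|_\nu.
\]
Then $r$ has a bounded holomorphic extension to $\Re s>-\nu$. In particular $\nu\le\nu_*$, and $\nu<\nu_0$ for the exponential kernel.
\end{Theorem}

\begin{proof}
Let $(e_j)$ be an orthonormal sequence in $L^2(\Omega)$ supported in $\Omega\setminus\overline\Oc$. Let $h$ be a scalar function on $(0,\infty)$ with $\|h\|_\nu=1$, and let $0<\ve_j\le\rho$ tend to zero. Denote by $y_j$ a solution provided by the hypothesis for $F=\ve_jh(t)e_j(x)$.

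The functions $w_j=(y_j-\wh y)/\ve_j$ satisfy $[w_j]_\infty\le C$. Put $a_j=(-\Delta w_j,e_j)$. Testing the equation with $e_j$ removes the control and gives
\[
\frac d{dt}(w_j,e_j)+\eta a_j+k*a_j+(Vw_j,e_j)+\ve_j^{-1}(\Nc(\ve_jw_j),e_j)=h.
\]
Along a subsequence, $a_j\rightharpoonup a$ in $L^2_\nu$, with $\|a\|_\nu\le C$.

Fix $T<\infty$. By the Aubin-Lions lemma, $(w_j)$ is relatively compact in $L^2(0,T;H^1_0)$. Hence $(Vw_j)$ is relatively compact in $L^2(0,T;L^2)$. Since $e_j\rightharpoonup0$, both $(w_j,e_j)$ and $(Vw_j,e_j)$ tend to zero in $L^2(0,T)$. The non-linear term is $O(\ve_j)$ in $L^2(0,T)$ by Proposition \ref{pps:N}. Passing to the limit in distributions, we obtain
\[
\eta a+k*a=h.
\]
Thus the solution operator of this Volterra equation is bounded on $L^2_\nu(0,\infty)$.

For large $\Re s$, the Laplace transforms satisfy $\wh a=r\wh h$. Taking $h$ proportional to $e^{-(\nu+1)t}$ shows that $r$ extends holomorphically to $\Re s>-\nu$. The extension is then a bounded multiplier of the Hardy space $H^2$ of this half-plane. Testing its adjoint on reproducing kernels shows that $|r|\le C$.
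\end{proof}

\subsection{Two results without smallness}
\begin{Theorem}\label{th:det}
Let $\nu$ be admissible and $A\ge1$. For all sufficiently large $n$ there is $C>0$ such that any two trajectories $y_1,y_2$ bounded by $A$, with forces $f_1,f_2$, satisfy
\[
[y_1-y_2]_T\le C\big(\|y_1(0)-y_2(0)\|_{H^1_0}+\|R(f_1-f_2)\|_{\nu,T}+\|\Cf(y_1-y_2)\|_{\nu,T}\big)
\]
for all $T\ge0$. In particular, if $\nu>0$, $f_1=f_2$ and $\Cf(y_1-y_2)(t)\to0$, then $\|y_1(t)-y_2(t)\|_{H^1_0}\to0$.
\end{Theorem}

\begin{proof}
For $w=y_1-y_2$ we have $\Fc(y_1)-\Fc(y_2)=\dv(bw)+cw$, where
\[
b=\frac{\alpha}{\delta+1}\sum_{j=0}^\delta y_1^jy_2^{\delta-j}\boldsymbol1,\qquad c=\int_0^1g_0'(y_2+\theta w)\,d\theta.
\]
This operator belongs to $\Vc_M$ with $M=CA^\delta$. Define $v$ and $g$ by \eqref{eq:lift} with $F=f_1-f_2$. Then $Pv=g$. Theorem \ref{th:half}, applied to $v$ cut off after time $T$, gives the estimate. Multiplying it by $e^{-\nu T}$ proves the last assertion.
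\end{proof}

The next result concerns semilinear heat equations with memory. Its hypothesis excludes the polynomial nonlinearity of the GBHE, and the control it provides is open-loop.

\begin{Theorem}\label{th:global}
Let $\nu$ be admissible, and replace $\Fc$ in \eqref{eq:GBHE} by a function $\Fc\in C^2(\R)$ with $\Fc'$ and $\Fc''$ bounded. For all sufficiently large $n$ there is $C>0$ with the following property. For every trajectory $\wh y$, bounded or not, and every $y_0\in H^1_0(\Omega)$, there is a control $u$ such that \eqref{eq:GBHE} with $f=\wh f$ has a strong solution satisfying
\[
[y-\wh y]_\infty+\|u\|_\nu\le C\|y_0-\wh y(0)\|_{H^1_0}.
\]
\end{Theorem}

\begin{proof}
Now $V=\Fc'(\wh y)$ lies in a class $\Vc_M$ independent of $\wh y$, and
\[
|\Nc(w_1)-\Nc(w_2)|\le\|\Fc''\|_{L^\infty}(|w_1|+|w_2|)|w_1-w_2|.
\]
Hence the proof of Theorem \ref{th:main} applies, with $n$, $\rho$ and $C$ independent of the reference trajectory.

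Divide the segment from $\wh y(0)$ to $y_0$ into $l$ equal pieces of length at most $\rho$ in $H^1_0$, with endpoints $y_0^0,\dots,y_0^l$. Put $y^0=\wh y$ and $f^0=\wh f$. Given the trajectory $y^{j-1}$ with force $f^{j-1}$, let $(y^j,u^j)$ be the closed loop solution with this reference, with $f=f^{j-1}$, $\xi=0$ and initial datum $y_0^j$. Then $y^j$ is a trajectory with force $f^j=f^{j-1}+\Bf u^j$, and
\[
[y^j-y^{j-1}]_\infty+\|u^j\|_\nu\le\frac Cl\|y_0-\wh y(0)\|_{H^1_0}.
\]
Take $y=y^l$ and $u=u^1+\dots+u^l$.
\end{proof}

\section{Stabilizability around a non-constant steady state}\label{sec:steady}
We return to the GBHE with $k(t)=\kappa e^{-\lambda t}$, $\kappa,\lambda>0$, and fix $0<\nu<\nu_0$. Let $y_\infty\in H^2\cap H^1_0$ be any solution of
\begin{equation}\label{eq:steady}
-\Big(\eta+\frac\kappa\lambda\Big)\Delta y_\infty+\Fc(y_\infty)=f_\infty.
\end{equation}
It satisfies \eqref{eq:bounded} with $A=1+C\|y_\infty\|_{H^2}$.

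A history of $y$ for $t<0$ enters the equation as the additional force $\kappa e^{-\lambda t}\Delta z_0$, where $z_0=\int_{-\infty}^0e^{\lambda s}y(s)\,ds$. The stationary history gives $z_0=y_\infty/\lambda$, whereas \cite{ABM} takes $z_0=0$.

\begin{Corollary}\label{cor:steady}
For all sufficiently large $n$, there are a controller $\Kf$ and constants $\rho_1,C>0$ with the following property. Let $y_0\in H^1_0$ and $z_0\in H^2\cap H^1_0$ satisfy
\[
\Ec_0:=\|y_0-y_\infty\|_{H^1_0}+\|z_0-y_\infty/\lambda\|_{H^2}\le\rho_1.
\]
Then \eqref{eq:GBHE}, with $f=f_\infty+\kappa e^{-\lambda t}\Delta z_0$ and $u=\Kf\Cf(y-y_\infty)$, has a unique strong solution, and
\[
\|y(t)-y_\infty\|_{H^1_0}\le Ce^{-\nu t}\Ec_0\quad\text{for all }t\ge0.
\]
The numbers $n,\rho_1,C$ can be chosen uniformly for $y_\infty$ in bounded subsets of $H^2$.
\end{Corollary}

\begin{proof}
The constant function $y_\infty$ is a trajectory with force $\wh f=f_\infty+\frac\kappa\lambda e^{-\lambda t}\Delta y_\infty$. On $(0,\infty)$ we have $R(e^{-\lambda t})=\eta^{-1}e^{-\nu_0t}$. Hence
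\[
R(f-\wh f)=\frac\kappa\eta e^{-\nu_0t}\Delta(z_0-y_\infty/\lambda).
\]
Thus $\Ec(\infty)\le C\Ec_0$, and Theorem \ref{th:main} applies.
\end{proof}

\begin{Remark}
For $z_0=0$, the corollary still requires $y_\infty$ to be small. In that case it extends the range $\nu<\lambda$ of \cite{ABM} to $\nu<\nu_0$. The term $e^{-\lambda t}\Delta y_\infty$, which limits the rate there, decays like $e^{-\nu_0t}$ once $R$ is applied.
\end{Remark}

Large steady states can be reached from an empty history if the force is switched on slowly. This is a version with memory of the quasi-static deformation of Coron and Tr\'elat \cite{CoT}.

\begin{Corollary}\label{cor:ramp}
Let $\theta\mapsto y^\theta$ be a $C^1$ path in $H^2\cap H^1_0$ with $y^0=0$ and $y^1=y_\infty$. Let $f^\theta$ be the force associated with $y^\theta$ by \eqref{eq:steady}, and put $\theta(t)=\min\{\ve t,1\}$ and $\wh y(t)=y^{\theta(t)}$. If $n$ is large enough and then $\ve>0$ is small enough, there is a controller $\Kf$ such that the solution of \eqref{eq:GBHE} with
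\[
y_0=0,\qquad f(t)=f^{\theta(t)},\qquad u=\Kf\Cf(y-\wh y)
\]
satisfies $e^{\nu t}\|y(t)-y_\infty\|_{H^1_0}\to0$ as $t\to\infty$.
\end{Corollary}

\begin{proof}
The trajectory $\wh y$ is bounded independently of $\ve$, so $n$ and $\rho$ in Theorem \ref{th:main} do not depend on $\ve$. Since $\wh y(0)=0$, integration by parts gives $k*\wh y=\frac\kappa\lambda\wh y-\frac1\lambda k*\wh y_t$. Consequently
\[
\wh f-f=\wh y_t+\lambda^{-1}k*\Delta\wh y_t,\qquad R(\wh f-f)=R\wh y_t+\lambda^{-1}(I-\eta R)\Delta\wh y_t .
\]
It follows that
\[
\Ec(T)\le C\|\Delta\wh y_t\|_{\nu,T}\le C\ve e^{\nu\min\{T,1/\ve\}}.
\]
For small $\ve$, \eqref{eq:small} holds and $\Ec(\infty)<\infty$. Theorem \ref{th:main} completes the proof.
\end{proof}

The forces $f^\theta$ act on all of $\Omega$ in general. If every $f^\theta-f_\infty$ is supported in $\Oc$, the whole transfer is achieved with the fixed force $f_\infty$ and a control supported in $\Oc$.

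\appendix
\section{Proof of Proposition \ref{pps:Carleman}}\label{app}
\begin{proof}
By \cite[Lemma 1.1]{FI}, there is $\psi\in C^2(\overline\Omega)$ with $\psi>0$ in $\Omega$, $\psi=0$ on $\Gamma$, and $\nabla\psi\ne0$ on $\overline\Omega\setminus\omega'$. Let $K$ bound the operator norm of its Hessian $\psi''$. Fix $a\ge1$ such that
\[
2a|\nabla\psi|^2\ge4K+3\quad\text{on }\overline\Omega\setminus\omega',
\]
and put $\phi=e^{a\psi}$. The outward normal derivative satisfies $\partial_{\mathbf n}\phi\le0$, and
\[
\phi''=a^2\phi\,\nabla\psi\otimes\nabla\psi+a\phi\,\psi''.
\]
By uniform approximation, choose a real $q\in C^1(\overline\Omega)$ such that $\ell=q-\Delta\phi$ satisfies
\[
(2K+1)a\phi\le\ell\le(2K+2)a\phi.
\]
Then, in $\overline\Omega$,
\begin{equation}\label{eq:convex}
2\phi''+\ell I\ge I,\qquad2\phi''(\nabla\phi,\nabla\phi)-\ell|\nabla\phi|^2\ge a^3\phi^3|\nabla\psi|^2\big(2a|\nabla\psi|^2-4K-2\big).
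\end{equation}
The last expression has a positive lower bound outside $\omega'$.

Let $\tau\ge1$, $\mu=\mu_1+i\mu_2$, $v=e^{\tau\phi}w$ and $F=e^{\tau\phi}(\mu-\Delta)w$. Define
\[
L_1v=-\Delta v+(\mu_1-\tau^2|\nabla\phi|^2)v,\qquad L_2v=2\tau\nabla\phi\cdot\nabla v+\tau qv+i\mu_2v.
\]
Then $L_1v+L_2v=F+\tau\ell v$. Since $(L_1v,v)$ is real, the term $i\mu_2v$ does not contribute to $\Re(L_1v,L_2v)$. Integration by parts, using $v=0$ on $\Gamma$, gives
\begin{align*}
\Re(L_1v,2\nabla\phi\cdot\nabla v)&=\int_\Omega\Big(2\phi''(\nabla v,\nabla\bar v)+2\tau^2\phi''(\nabla\phi,\nabla\phi)|v|^2\Big)-\int_\Gamma\partial_{\mathbf n}\phi\,|\partial_{\mathbf n}v|^2\\
&\quad-\int_\Omega\Delta\phi\Big(|\nabla v|^2+(\mu_1-\tau^2|\nabla\phi|^2)|v|^2\Big),\\
\Re(L_1v,qv)&=\int_\Omega q\Big(|\nabla v|^2+(\mu_1-\tau^2|\nabla\phi|^2)|v|^2\Big)+\Re\int_\Omega\bar v\,\nabla q\cdot\nabla v.
\end{align*}
Adding these identities and dropping the non-negative boundary term, we obtain
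\begin{align*}
\Re(L_1v,L_2v)&\ge\tau\int_\Omega(2\phi''+\ell I)(\nabla v,\nabla\bar v)+\tau^3\int_\Omega\big(2\phi''(\nabla\phi,\nabla\phi)-\ell|\nabla\phi|^2\big)|v|^2\\
&\quad+\tau\mu_1\int_\Omega\ell|v|^2-C\tau\|v\|\|\nabla v\|.
\end{align*}
Put $\mathcal I=\tau\|\nabla v\|^2+\tau^3\|v\|^2$ and $\mu_1^-=\max\{-\mu_1,0\}$. We have $2\Re(L_1v,L_2v)\le\|F+\tau\ell v\|^2$ and $\ell>0$. Hence \eqref{eq:convex} yields
\begin{equation}\label{eq:almost}
\mathcal I\le C\big(\|F\|^2+\tau^3\|\chi_{\omega'}v\|^2+\tau^{-1}\mathcal I+\tau\mu_1^-\|v\|^2\big).
\end{equation}
Taking the imaginary part of $(F,v)$, we find
\[
\tau|\mu_2|\|v\|^2\le\tau\|F\|\|v\|+C\tau^2\|\nabla v\|\|v\|\le\|F\|^2+C\mathcal I.
\]
The hypothesis $\mu_1^-\le\ve_0(|\mu_2|+\tau^2)$ therefore gives $\tau\mu_1^-\|v\|^2\le\ve_0(\|F\|^2+C\mathcal I)$. For small $\ve_0$ and large $\tau_0$, the terms containing $\mathcal I$ on the right of \eqref{eq:almost} are absorbed. The identity $e^{\tau\phi}\nabla w=\nabla v-\tau v\nabla\phi$ completes the proof.
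\end{proof}

\end{document}
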